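# Least squares give a short proof of the doubleline timing inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karrenbauer described the feasible fractional row-timings of a passive matrix OLED display by a family of linear inequalities. Together with non-negativity, they characterize the edge capacities of a graph that admit a fractional perfect $b$-matching. We give a short, self-contained proof of this theorem for all finite graphs, with or without self-loops, and all non-negative real data. We choose edge values within the capacities that minimize the sum of the squared degree errors. If the error is not zero, then its signs specify a violated inequality. No auxiliary graph, alternating path or duality theorem is needed. We also shorten the analysis of Karrenbauer's NP-hardness reduction.

## 1 Introduction

A passive matrix OLED display normally shows an image one row at a time. If the content that two rows have in common is shown simultaneously, then a frame takes less time, and a smaller current gives the same brightness. This prolongs the life of the diodes. Karrenbauer [1] studied the version in which any two rows may be paired, called *Distributed Doubleline Addressing*.

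In his model, the rows are the nodes of a graph, and the time granted to a pair of rows is the capacity of an edge. A column of the image can be displayed if the graph has a fractional matching that respects the capacities and whose degrees are the pixel values of that column. The central structural result of [1], its Theorem 1, describes by linear inequalities when this is possible. The cutting plane method of that paper rests on it, and it is the theorem that we reprove here.

### Previous Work

The proof in [1] subdivides every edge twice to remove the capacities. It then invokes the characterization of perfect $2b$-matchings [2, Corollary 31.5a] and translates the stable sets of the subdivided graph back to the original one.

The theorem also belongs to factor theory. For simple graphs, unit capacities and integer degrees, it is the fractional $f$-factor theorem; see Anstee [3]. The classical approach splits every node into two copies and solves a flow problem in the resulting bipartite graph [4, 5]. A cut in that graph must then be converted into an inequality for the original one. Liu and Zhang [6] gave a direct proof of Anstee's theorem by alternating paths.

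The closest argument in outline is that of Behrend [7, Section 3] for the uncapacitated case, which follows Schrijver's proof of Hoffman's circulation theorem [2]. For a bipartite graph, he minimizes the sum of the absolute degree errors. He obtains a violated inequality from a set of nodes reachable by alternating paths, and then deduces the general case from the bipartite one.

The idea of reading a combinatorial certificate from the signs of a minimum-norm point is Fujishige's, who used it to minimize submodular functions [8]. Least-squares surpluses also define the balanced flows of Devanur et al. [9]. We are not aware of an earlier use of this idea as a direct proof of the present theorem.

### Contributions of this paper

We prove Theorem 1 of [1] by minimizing the squared degree errors in the given graph. The two node sets of the certificate are then just the nodes with positive and with negative error, and we only ever change the value of a single edge. This removes both the transformation of the graph and the path argument. The one fact we use without proof is that a continuous function attains its minimum on a compact box. We simplify the proof only and do not propose a new separation algorithm.

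In Section 4, we also shorten the proof of the NP-completeness theorem of [1]. There the construction is Karrenbauer's, and only its analysis differs.

## 2 The Linear Program

Let $G=(V,E)$ be a finite graph. We regard an edge as a set of two nodes, or of one node if it is a self-loop. For a function $g$ and a subset $S$ of its domain, $g(S)$ is the sum of $g$ over $S$. For $X\subseteq V$, let

$$E[X]:=\{e\in E:|e\cap X|=2\},\qquad \delta(X):=\{e\in E:|e\cap X|=1\}.$$

As in [1], the self-loops at $X$ thus belong to $\delta(X)$ and not to $E[X]$. We write $\delta(i)$ for $\delta(\{i\})$, and $N(X)$ for the set of nodes outside $X$ that have a neighbor in $X$.

The columns of the image are functions $r_1,\dots,r_m:V\to\mathbb R_{\ge0}$. The fractional addressing problem is

$$
\begin{aligned}
\min\quad & u(E)\\
\text{s.t.}\quad & f_j(\delta(i))=r_j(i) &&\text{for all } i\in V,\ j=1,\dots,m,\\
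&0\le f_j\le u &&\text{for all } j=1,\dots,m.
\end{aligned}
\tag{1}
$$

The polyhedron $P$ of *feasible row-timings* consists of those $u\in\mathbb R^E_{\ge0}$ for which such $f_1,\dots,f_m$ exist.

## 3 Description of the Polyhedron

**Theorem 1 (Karrenbauer [1]).** *A vector $u\in\mathbb R^E_{\ge0}$ belongs to $P$ if and only if*

$$2u(E[X])+u(\delta(X)\setminus\delta(Y))\ \ge\ r_j(X)-r_j(Y)\tag{2}$$

*for all $X\subseteq V$, $Y\subseteq N(X)$ and $j=1,\dots,m$.*

*Proof.* For fixed $u$ the columns are independent, so we consider one column $r=r_j$. Denote the left-hand side of (2) by $L(X,Y)$. For $0\le f\le u$, define the *error* at node $i$ as $d(i):=r(i)-f(\delta(i))$. The column is feasible if and only if some $f$ has $d=0$.

For disjoint $X,Y\subseteq V$, put $c_e:=|e\cap X|-|e\cap Y|$. An edge has at most two ends, so $c_e>0$ exactly when $e$ meets $X$ and misses $Y$. These are the edges that occur in $L(X,Y)$, and $c_e$ is their coefficient. Summing $r(i)-d(i)=f(\delta(i))$ over $X$ and subtracting the sum over $Y$ gives

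$$r(X)-r(Y)-d(X)+d(Y)\ =\ \sum_{e\in E}c_ef(e)\ \le\ \sum_{e:\,c_e>0}c_eu(e)\ =\ L(X,Y).\tag{3}$$

With $d=0$, this shows that (2) is necessary.

Conversely, assume (2). Choose $f$ in the box $0\le f\le u$ to minimize $\sum_i d(i)^2$, and let

$$X:=\{i:d(i)>0\},\qquad Y:=\{i:d(i)<0\}.$$

Adding $\varepsilon$ to $f(e)$ changes the sum of squares by $-2\varepsilon\sum_{i\in e}d(i)+|e|\varepsilon^2$. If $c_e>0$, then $e$ meets $X$ and misses $Y$, so $\sum_{i\in e}d(i)>0$. A small increase of $f(e)$ would lower the sum of squares, and hence $f(e)=u(e)$. Symmetrically, $c_e<0$ forces $f(e)=0$. Therefore (3) holds with equality, that is,

$$r(X)-r(Y)-L(X,Y)\ =\ \sum_{i\in V}|d(i)|.\tag{4}$$

Replacing $Y$ by $Y\cap N(X)$ does not change $L(X,Y)$ and does not increase $r(Y)$. By (2), the left-hand side of (4) is thus at most zero, and $d=0$. □

Two conventions deserve a comment. First, the condition $u\ge0$ is implicit in the statement in [1], and we have written it out. Second, the theorem remains true if $N(X)$ is taken to include nodes of $X$. Sufficiency is then unaffected. For necessity, note that the coefficient of $u(e)$ in $L(X,Y)$ is at least $\max\{c_e,0\}$ even if $X$ and $Y$ overlap, so the left-hand side of (3) is still at most $L(X,Y)$.

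### 3.1 Further Remarks

A single edge $e=\{1,2\}$ with $u(e)=2$ and $r=(2,1)$ shows what the squares achieve. The value $f(e)=1$ minimizes the sum of the absolute errors and has $d=(1,0)$. Its signs give $X=\{1\}$ and $Y=\emptyset$, for which (2) holds. A proof based on absolute errors must therefore search beyond the nodes with non-zero error, which is the purpose of the alternating paths. The least-squares value $f(e)=3/2$ has $d=(1/2,-1/2)$. Its signs give $X=\{1\}$ and $Y=\{2\}$, and (2) becomes the violated inequality $0\ge1$.

The proof also measures how far a row-timing is from displaying a column correctly.

**Corollary 1.** *For all $u\in\mathbb R^E_{\ge0}$ and $r\in\mathbb R^V_{\ge0}$,*

$$\min_{0\le f\le u}\ \sum_{i\in V}|r(i)-f(\delta(i))|\ =\ \max_{X\subseteq V,\ Y\subseteq N(X)}\bigl(r(X)-r(Y)-L(X,Y)\bigr).$$

*Proof.* By (3), every term of the maximum is at most $\sum_i|d(i)|$ for every $f$. The derivation of (4) does not use (2). It shows that the least-squares solution and its pair $(X,Y\cap N(X))$ attain this bound. □

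Min-max formulas of this kind are known for bisubmodular polyhedra in general [10], and so is the existence of points that minimize the absolute and the squared errors simultaneously [11].

## 4 Hardness Results

The integer version of (1) for black/white images leads to the following problem of [1].

**Definition 1 (Matchable Subset Problem).** *Given a graph $G=(V,E)$ and sets $V_1,\dots,V_m\subseteq V$, find a smallest $F\subseteq E$ that contains a perfect matching of every $V_j$, that is, a partition of $V_j$ into edges.*

We keep the reduction of [1]. One counting argument replaces its case distinction and also covers the additional edges and self-loops of the complete graph, which are treated separately there.

**Theorem 2 (Karrenbauer [1]).** *The decision version of the Matchable Subset Problem is NP-complete, also on complete graphs with or without self-loops.*

*Proof.* The set $F$ and the matchings form a certificate. We reduce from vertex cover, which is NP-complete [12]. Let $H=(W,A)$ be a simple graph whose smallest vertex cover has size $\tau$. Let $G$ be the complete graph, with or without self-loops, on $W$, a new node $s$, and a new node $t_a$ for each $a\in A$. Prescribe the sets $V_a:=a\cup\{s,t_a\}$. We claim that the optimum is $|A|+\tau$.

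Given a vertex cover $C$, write each $a\in A$ as $\{v,w\}$ with $v\in C$, and match $V_a$ by $\{s,v\}$ and $\{t_a,w\}$. This uses at most $|A|+|C|$ edges.

Conversely, a feasible $F$ has at least $|A|$ edges that contain a node $t_a$, one in the matching of each $V_a$. From every other edge of $F$ that meets $W$, pick one end in $W$. We pick at most $|F|-|A|$ nodes in this way. In the matching of $V_a$, the edge through $t_a$ misses an end of $a$, so some other edge of this matching meets $W$. The node picked from that edge lies in $V_a\cap W=a$. Hence the picked nodes form a vertex cover, and $|F|\ge|A|+\tau$. □

The proof converts a feasible $F$ in polynomial time into a vertex cover of size at most $|F|-|A|$. The derivation of hardness of approximation in [1, Theorem 3] therefore applies unchanged.
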